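\documentclass[11pt,fleqn]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\FOR}{\ensuremath{\mathrm{FO}_{\R}}}
\newcommand{\SOR}{\ensuremath{\mathrm{SO}_{\R}}}
\newcommand{\PR}{\ensuremath{\mathrm{P}_{\R}}}
\newcommand{\NPR}{\ensuremath{\mathrm{NP}_{\R}}}
\newcommand{\PPos}{\mathrm{P}^{\mathrm{PosSLP}}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\Keys}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Limits of Machine Learning with Guarantees:\\ Real Constants and Rational Points on Curves}
\author{Claude}
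\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jordan and Kaiser proposed to learn logical queries by filling in outlines and testing the result on larger and larger structures. Their guarantee is that this converges whenever a solution exists in the chosen complexity class. We study how much of this guarantee can hold for programs that compute with real numbers.

We first consider Blum--Shub--Smale programs whose output is at least as large as their input. We construct a universal first-order specification that such a program can meet by printing two real constants, but only if its constants compute every hyperarithmetic set. For these programs, the existence of a polynomial-time solution is $\Sigma^1_1$-complete, and the number of constants needed has no hyperarithmetic bound. We also determine exactly which conditions a specification can impose on the real closed field of constants. The main tool is Faltings' theorem.

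The restriction on output size can be dropped when learning reductions. This is unconditional for first-order reductions. For polynomial-time reductions we assume that some second-order property has no polynomial-time real algorithm on rational inputs. For relational inputs, we prove that the corresponding assumption is also necessary.
\end{abstract}

\section{Introduction}

A learning method is more useful when we know in advance that it will succeed. One of the oldest guarantees of this kind is convergence in the limit~\cite{Gold}. It is usually obtained by listing all models and discarding each one at its first mistake. Jordan and Kaiser~\cite{JK16} made this idea practical. Their models are logical queries, and they use an SMT solver to search through all queries with a given outline. Their Theorem~2 states that the search converges to a correct query whenever the specification has a solution in the complexity class under consideration. It is stated for uniform AC$^0$, NL, P and NP, and also for the classes \PR{} and \NPR{} of Blum, Shub and Smale~\cite{BSS}. Real numbers are important here, since they are how the weights of neural networks enter the framework.

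Models with real weights cannot be listed, and the learner of~\cite{JK16} only tries algebraic weights. Does this matter? There is good reason to hope that it does not. A specification mentions only algebraic numbers, and each finite test is a first-order statement about the real field. So any test that can be passed at all can be passed with algebraic weights. And even if exact weights are out of reach, a better learner might approximate them, use randomness, or at least find the right outline.

We show that none of this is possible in general. Call a program \emph{non-shrinking} if its output structure is always at least as large as its input. The outlines that~\cite{JK16} uses for reductions and for extensions of structures have this property. For non-shrinking programs we prove the following, with no complexity assumptions.
\begin{itemize}
\item There is a first-order specification that is solved by printing two real constants, and the constants of every solution compute all hyperarithmetic sets (Theorem~\ref{thm:main}). This holds for solutions of any running time. Not even a randomized learner can converge numerically to such constants.
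\item The conditions that a specification can impose on the real closed field of constants of a \PR{} solution are exactly the computable disjunctions of statements ``the field realizes this recursive type'' (Theorem~\ref{thm:char}). The existence of such a solution is $\Sigma^1_1$-complete.
\item The number of constants needed has no hyperarithmetic bound in terms of the specification, so the outline cannot be learned in the limit either (Theorem~\ref{thm:size}).
\end{itemize}

The idea is simple. A specification speaks about one input at a time, so a program may pass different tests with different numbers. We remove this freedom by requiring the output to be a point on a fixed curve of genus three. By Faltings' theorem, a program run on rational inputs can print only finitely many such points. One of them must then pass infinitely many tests, and a well-chosen sequence of tests forces it to encode a path through any computable tree we like.

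For learning reductions, the main application in~\cite{JK16}, we can drop the restriction to non-shrinking programs. The lower bounds are then unconditional for first-order reductions (Theorem~\ref{thm:fo}). For \PR{} they need a hardness assumption, which holds unless $\mathrm{NP}\subseteq\PPos/\mathrm{poly}$. On relational inputs we obtain an equivalence: some learner has the guarantee for \PR{} if and only if every second-order property of relational structures is decidable in polynomial time with algebraic constants (Theorem~\ref{thm:rel}).

Our examples use real outputs that satisfy an exact equation, and they use the fact that programs compute with field operations. They do not affect the guarantees for the discrete classes.

The paper proceeds as follows. After discussing related work, we collect background in Section~\ref{sec:background}. Section~\ref{sec:locks} contains the construction, the main theorems and some remarks on their sharpness. Section~\ref{sec:appl} applies the construction to reductions.

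\subsection{Related Work}

The closest work concerns the elimination of machine constants. Over the complex numbers, constants can be removed efficiently from any machine for a decision problem that is definable without them~\cite{BCSS,Koiran}. Over the reals, Michaux~\cite{Michaux} and Chapuis and Koiran~\cite{CK} studied machines whose constants depend on a bound on the input size. This is what a sequence of finite tests provides. Chapuis and Koiran showed that fixed constants are as good for decision problems in bounded time and in parallel polynomial time. A decision problem given by a specification needs no constants at all if time is unrestricted, by quantifier elimination. Our results show that real outputs behave very differently. We know of no earlier specification that forces non-computable constants.

Other negative results on learning and synthesis lie within the arithmetical hierarchy. Akshay et al.~\cite{ACGJ} show that synthesizing programs with a fixed number of rational inputs and outputs is equivalent to Hilbert's tenth problem over $\Q$. Chen, Ma and Li~\cite{CML} and Yang et al.~\cite{Yang} show, for context-free grammars and for a class of transformers respectively, that no computable bound on the training length suffices. Their hypotheses can be listed, so convergence in the limit is still possible. Beros~\cite{Beros} proves that several learning criteria are complete for finite levels of the hierarchy.

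We borrow several tools. That a machine never leaves the field generated by its input and constants is a standard observation, used extensively in~\cite{CKM}. Curves with few rational points have served as markers in computable structure theory~\cite{MS,MPSS}. Encoding Diophantine equations with counting terms also appears in~\cite{Yang}. The facts about trees are classical~\cite{Sacks}. Lemma~\ref{lem:degree} adapts an argument of Cucker~\cite{Cucker}, and Proposition~\ref{prop:roots} uses one of Frey~\cite{Frey}.

\section{Background in Logic and Computability}
\label{sec:background}

We use the $\R$-structures and logics of~\cite{GM,JK16}. A structure $A$ has an ordered universe $\{0,\dots,n-1\}$ of size $|A|=n\ge1$, some relations and distinguished elements, and some functions from tuples of elements to $\R$. A function of arity zero is just a real number. The numbers taken by these functions are the \emph{values} of $A$, and $A$ is \emph{over} a field $K$ if all its values lie in $K$.

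Terms of \FOR{} are built from values and real constants using the field operations, the sign function, sums over the universe, and characteristic functions $\chi(\varphi)$ of formulas. Formulas compare terms and quantify over the universe. The logic \SOR{} adds quantifiers over relations and real-valued functions, and a supremum operator that is excluded from its existential fragment. We give undefined terms the value $0$. The term
\[ \#u := \sum_v \chi(v<u) \]
is the element $u$ viewed as a number.

\subsection{Programs and Outlines}

A \emph{query} defines an output structure from an input structure by a tuple of formulas and terms. A \emph{machine} is a Blum--Shub--Smale machine with the field operations, order tests and finitely many real constants besides $0$ and $1$. It reads and writes encoded structures. As usual, machines in \PR{} may have arbitrary real constants. Queries in \FOR{} and in functional fixed-point logic are computed by such machines.

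A \emph{program} is a machine of any running time, or a query in \FOR{}, functional fixed-point logic or existential \SOR{}. A program $f$ is \emph{non-shrinking} if $|f(A)|\ge|A|$ for all $A$. Induction on the length of a computation, or on terms, gives the following (cf.~\cite[Lemma~1.1]{CKM}).

\begin{lemma}\label{lem:field}
A program with constants $\bar c$ maps structures over $\Q$ to structures over $\Q(\bar c)$.
\end{lemma}

An \emph{outline} is a query, in one of these logics, whose constants are algebraic numbers or \emph{placeholders} $w_1,\dots,w_d$. We use the same word for a polynomially clocked machine with such constants. An \emph{instantiation} gives real values to the placeholders. The outlines of~\cite{JK16} also have Boolean guards. These have only finitely many settings, and we regard them as fixed.

\subsection{Specifications and Learners}

A \emph{specification} $P$ is a finite set of pairs $(\Phi_i,\Psi_i)$ of \SOR{} sentences with algebraic constants. A program $f$ is \emph{correct} on $A$ if $A\models\Phi_i$ implies $f(A)\models\Psi_i$ for every $i$. It \emph{solves} $P$ if it is correct on all inputs. Note that no sentence sees both the input and the output. Conditions such as being non-shrinking are therefore imposed in~\cite{JK16} through the choice of outline.

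\begin{lemma}\label{lem:tarski}
From $P$, an outline $o$ and $n\in\N$, one can compute a quantifier-free formula $\theta_{o,n}(\bar w)$ of ordered rings that defines the instantiations of $o$ that are correct on all inputs of size at most $n$. The same holds for instantiations that are both correct and non-shrinking on these inputs.
\end{lemma}

\begin{proof}
On structures of bounded size, every \SOR{} formula translates to a first-order formula about the values, as in~\cite[Lemmas~2--4]{JK16}. The same holds for a computation of bounded length, and the outputs have bounded size. Algebraic constants are definable. It remains to quantify over the inputs and apply Tarski's quantifier elimination.
\end{proof}

A \emph{learner} is any algorithm that reads $P$ and prints a sequence of outlines with algebraic instantiations. By Lemma~\ref{lem:tarski}, it can run all finite tests by itself. The learner \emph{succeeds} if all but finitely many of these programs solve $P$. It \emph{settles} on $o$ if the outline is eventually always $o$. It \emph{converges} to the program $o(\bar c)$ if, in addition, the instantiations tend to $\bar c\in\R^d$.

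\begin{example}\label{ex:stuck}
Let $P=\{(\top,\forall u\,S(u))\}$, and let an outline keep the universe and set $S(u):=(\#u<w_1)$. It passes every finite test, yet no instantiation solves $P$. The procedure of~\cite{JK16}, started on this outline, never leaves it. So their Theorem~2 needs a correction when there are real placeholders. This particular problem is easy to fix by listing algebraic instantiations one at a time. We are interested in what cannot be fixed.
\end{example}

\subsection{Curves and Trees}

We rely on three classical theorems.
\begin{enumerate}[(A)]
\item \emph{Faltings' theorem}~\cite{Faltings83,Faltings84}. A smooth projective curve of genus at least $2$ over a finitely generated field $K$ of characteristic $0$ has finitely many $K$-points. We use the curve
\[ C:\quad Y^4=X^4+1. \]
Its projective closure is a smooth quartic and so has genus $3$. Every real number is the first coordinate of a real point of $C$.
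\item \emph{The Davis--Putnam--Robinson--Matiyasevich theorem}~\cite{Mat}. From an index of a computably enumerable set $D\subseteq\N^k$, one can compute an integer polynomial $p$ such that $\bar a\in D$ iff $p(\bar a,\bar z)=0$ for some tuple $\bar z$ of natural numbers.
\item \emph{Kleene's normal form}~\cite{Sacks}. A \emph{tree} is a prefix-closed set of finite sequences of natural numbers, and a \emph{path} is an infinite sequence all of whose prefixes are in the tree. For each $\Sigma^1_1$ set $S\subseteq\N$ there are uniformly computable trees $T_m$ such that $m\in S$ iff $T_m$ has a path. For each $\Sigma^1_1$ property of sets $Z\subseteq\N$ there is a computable tree such that $Z$ has the property iff $Z\oplus\beta$ is a path for some $\beta$.
\end{enumerate}

The \emph{hyperarithmetic} sets are those that are both $\Sigma^1_1$ and $\Pi^1_1$. They include all arithmetical sets and are closed under the Turing jump, so none of them computes all the others. The next lemma is well known, and we recall its proof.

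\begin{lemma}\label{lem:tree}
There is a computable tree $T^*$ that has a path, and all of whose paths compute every hyperarithmetic set.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be Kleene's $\Pi^1_1$ set of ordinal notations, and let $H_a$ be the iterated jump with notation $a\in\mathcal O$. Every hyperarithmetic set is computable from some $H_a$. There is an arithmetical formula $H(a,Y)$ whose only solution for $a\in\mathcal O$ is $Y=H_a$~\cite[Chapter~II]{Sacks}. Thus ``for all $a$, either $a\notin\mathcal O$ or $Z$ computes some $Y$ with $H(a,Y)$'' is a $\Sigma^1_1$ property of $Z$. Some $Z$ has it, since there are only countably many $H_a$. Now apply~(C).
\end{proof}

When a real tuple $\bar c$ is used as an oracle, we mean the set $\{(i,r)\mid r\in\Q,\ r<c_i\}$. Every real number algebraic over $\Q(\bar c)$ is computable from $\bar c$.

\section{Locking Logical Queries}
\label{sec:locks}

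In this section we build sentences that a program can satisfy on large universes only if it owns certain real numbers. We start with the example that shows the mechanism.

\begin{example}\label{ex:empty}
Let $\sx,\sy$ be function symbols of arity zero, and let
\[ \Lambda_0 := (\sy^4=\sx^4+1)\ \land\ (0<\sx)\ \land\ \forall u\,(\#u\cdot\sx<1). \]
Let $q_2$ be the outline that keeps the universe and sets $\sx:=w_1$ and $\sy:=w_2$. It passes every finite test for $\{(\top,\Lambda_0)\}$. Unlike in Example~\ref{ex:stuck}, changing the outline does not help. A non-shrinking solution with constants $\bar c$ would print points of $C$ over $\Q(\bar c)$ with arbitrarily small positive first coordinates. By~(A) there are only finitely many such points.
\end{example}

\begin{definition}\label{def:lock}
Let $\Keys$ be a set of finite tuples of reals, called \emph{keys}. A sentence $\Lambda$ with integer constants, over a signature of function symbols, is a \emph{lock} for $\Keys$ if the following two conditions hold.
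\begin{enumerate}[(L1)]
\item For every key $\bar\xi$, the function symbols can be defined by \FOR{} terms, with constants algebraic over $\Q(\bar\xi)$, so that $\Lambda$ holds on every universe.
\item If $K\subseteq\R$ is a finitely generated field and $\Lambda$ has arbitrarily large models over $K$, then $K$ contains (all coordinates of) a key.
\end{enumerate}
\end{definition}

Thus $\Lambda_0$ is a lock for the empty set. In specifications of the form $\{(\top,\Lambda)\}$ we take the input signature to be empty, so an input is just an ordered set.

\begin{lemma}\label{lem:use}
Let $\Lambda$ be a lock for $\Keys$ and let $P=\{(\top,\Lambda)\}$. For each key $\bar\xi$, a non-shrinking \FOR{} query with constants algebraic over $\Q(\bar\xi)$ solves $P$. Conversely, if a non-shrinking program with constants $\bar c$ solves $P$, then $\Q(\bar c)$ contains a key.
\end{lemma}

\begin{proof}
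For the first claim, keep the universe and use the terms of (L1). For the second, the outputs of the program are arbitrarily large models of $\Lambda$. They are over $\Q(\bar c)$ by Lemma~\ref{lem:field}, so (L2) applies.
\end{proof}

\subsection{First-Order Locks}

For $\alpha\in\N^\N$, let $\xi_\alpha$ be the continued fraction $[0;\alpha(0)+1,\alpha(1)+1,\dots]$. This is a bijection onto the irrationals in $(0,1)$, and $\xi_\alpha$ computes $\alpha$. From a finite sequence $s$ one can compute a closed interval $I_s\subseteq[0,1]$ with rational endpoints such that $\xi_\alpha\in I_s$ iff $s$ is a prefix of $\alpha$. For a tree $T$, we put
\[ \Keys_T := \{\xi_\alpha\mid \alpha\text{ is a path of }T\}. \]

\begin{lemma}\label{lem:folock}
From a computable tree $T$ one can compute a universal \FOR{} sentence $\Lambda_T$ over $\{\sx,\sy\}$ that is a lock for $\Keys_T$. The terms in (L1) can be taken to be two constants.
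\end{lemma}

\begin{proof}
Let $D$ be the set of triples $(a,b,c)\in\N^3$ with $c\ge1$ such that either $a=b$ or $[a/c,b/c]=I_s$ for some $s\notin T$. Triples of the first kind cover the rationals in $(0,1)$. Those of the second kind cover $\xi_\alpha$ exactly when $\alpha$ is not a path. Hence
\begin{equation}\label{eq:keys}
\Keys_T=(0,1)\setminus\bigcup_{(a,b,c)\in D}[a/c,\,b/c].
\end{equation}
Let $p$ be the polynomial that (B) gives for $D$, and set
\begin{align*}
\Lambda_T := {}& (\sy^4=\sx^4+1)\ \land\ (0<\sx)\ \land\ (\sx<1)\ \land\\
& \forall a,b,c,\bar z\ \big(p(\#a,\#b,\#c,\#\bar z)=0\ \rightarrow\ (\#c\cdot\sx<\#a\ \lor\ \#b<\#c\cdot\sx)\big).
\end{align*}
On a universe of size $n$, the second line says that $\sx$ avoids $[a/c,b/c]$ whenever $a,b,c$ and some witness $\bar z$ for $(a,b,c)\in D$ are all below $n$.

If $\xi\in\Keys_T$, then $\sx:=\xi$ and $\sy:=(\xi^4+1)^{1/4}$ satisfy $\Lambda_T$ on every universe. This is (L1).

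For (L2), suppose that $\Lambda_T$ has arbitrarily large models over $K$. In each of them, $(\sx,\sy)$ is a $K$-point of $C$. By~(A), a single point $(\xi,\eta)$ occurs in arbitrarily large models. Every triple in $D$ has a witness in all sufficiently large universes, so $\xi$ avoids all the intervals in~(\ref{eq:keys}). Therefore $\xi\in K\cap\Keys_T$.
\end{proof}

\begin{example}
Let $T$ consist of the prefixes of the single computable sequence $\alpha$ with $\xi_\alpha=e-2$. Then every non-shrinking solution of $\{(\top,\Lambda_T)\}$ has Euler's number $e$ in the field generated by its constants. Algebraic weights already fail here.
\end{example}

\subsection{Failure of Learning in the Limit}

Write $\Lambda^*$ for $\Lambda_{T^*}$, and let $P^*=\{(\top,\Lambda^*)\}$.

\begin{theorem}\label{thm:main}
The universal first-order specification $P^*$ has the following properties.
\begin{enumerate}[(1)]
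\item Some real instantiation of the outline $q_2$ solves $P^*$.
\item For each $n$, some algebraic instantiation of $q_2$ is correct on all inputs of size at most~$n$.
\item The constants of every non-shrinking program that solves $P^*$ compute every hyperarithmetic set.
\end{enumerate}
\end{theorem}

\begin{proof}
The tree $T^*$ has a path, so Lemma~\ref{lem:folock} gives (1). The formula $\theta_{q_2,n}$ therefore has a real solution. Since the real algebraic numbers form a real closed field, it has an algebraic one, which gives (2). For (3), let $\bar c$ be the constants of a non-shrinking solution. By Lemma~\ref{lem:use}, $\Q(\bar c)$ contains $\xi_\alpha$ for some path $\alpha$ of $T^*$. So $\bar c$ computes $\alpha$, and Lemma~\ref{lem:tree} applies.
\end{proof}

At every size, then, the restricted learning procedure of~\cite{JK16} returns a verified instantiation of $q_2$. The outline is right, and none of the answers is. Weakening the goal to numerical convergence, as one would for gradient methods, does not help.

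\begin{corollary}\label{cor:random}
No learner ever prints a non-shrinking solution of $P^*$. A learner with access to random bits converges to one with probability zero.
\end{corollary}

\begin{proof}
The first claim holds because algebraic numbers are computable. Suppose that the learner converges to a non-shrinking solution $o(\bar c)$ on the random bits $Z$. If $c_i$ is irrational and $r\in\Q$, then the comparison of $r$ with the approximations of $c_i$ is eventually constant and correct. By the limit lemma, the jump $Z'$ computes $\bar c$. By Theorem~\ref{thm:main}, $Z'$ computes $\emptyset''$. But almost every $Z$ satisfies $Z'\equiv_T Z\oplus\emptyset'$, and for almost every $Z$ the set $Z\oplus\emptyset'$ does not compute $\emptyset''$~\cite[Chapter~8]{DH}.
\end{proof}

\subsection{Which Constants Can Be Required}

Lemma~\ref{lem:tarski} puts an obvious restriction on what a specification can say about constants. We now show that it is the only one.

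\begin{definition}
A \emph{key list} is a uniformly computably enumerable sequence $\Gamma_0,\Gamma_1,\dots$ of sets of quantifier-free formulas of ordered rings, where $\Gamma_j$ has the variables $X_1,\dots,X_{d_j}$ and $j\mapsto d_j$ is computable. Its \emph{keys} are the real tuples that satisfy all formulas of some~$\Gamma_j$.
\end{definition}

\begin{lemma}\label{lem:genlock}
From a key list one can compute an existential \SOR{} sentence that is a lock for its keys.
\end{lemma}

\begin{proof}
Consider the following formulas in the variables $X_0,X_1,\dots$\,:
\begin{align}
& X_0=0\ \lor\ \dots\ \lor\ X_0=m\ \lor\ X_0>m && (m\in\N),\label{eq:nat}\\
& X_0=j\ \rightarrow\ \gamma && (j\in\N,\ \gamma\in\Gamma_j).\label{eq:type}
\end{align}
Fix a Turing machine that prints them all, with terms written using $0,1,+,-,\cdot$\,. Let $\Delta_n$ consist of the formulas printed within $n$ steps that mention only $X_0,\dots,X_{n-1}$. Each formula belongs to $\Delta_n$ for all large $n$.

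Our signature has two unary function symbols $g,h$. Call a structure of size $n$ \emph{good} if $(g(u),h(u))$ lies on $C$ for every $u$, and $(g(0),\dots,g(n-1))$ satisfies $\Delta_n$. A machine without constants checks this in polynomial time. By the theorem of Gr\"adel and Meer~\cite{GM}, the good structures are defined by an existential \SOR{} sentence $\Lambda$. Their translation is effective and needs only integer constants for such a machine.

For (L1), let $(\xi_1,\dots,\xi_{d_j})$ satisfy $\Gamma_j$. Put $\xi_0=j$ and $\eta_i=(\xi_i^4+1)^{1/4}$, and define
\[ g(u):=\sum_{i=0}^{d_j}\chi(\#u=i)\cdot\xi_i,\qquad
   h(u):=1+\sum_{i=0}^{d_j}\chi(\#u=i)\cdot(\eta_i-1). \]
These are explicit finite sums. The point $(0,1)$ lies on $C$, and the sequence $(\xi_0,\dots,\xi_{d_j},0,0,\dots)$ satisfies all of (\ref{eq:nat}) and (\ref{eq:type}). So we get a good structure on every universe.

For (L2), take arbitrarily large good structures over $K$. By~(A), all values of $g$ in all these structures lie in one finite set. Pass to arbitrarily large structures that agree on $g(0)$. The common value satisfies all the formulas~(\ref{eq:nat}), so it is a natural number $j$. Now pass to arbitrarily large structures that also agree on $(g(1),\dots,g(d_j))$. By~(\ref{eq:type}), this tuple satisfies all of $\Gamma_j$. It is a key in $K$.
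\end{proof}

Note that the curve is used twice. It first makes the program commit to one $\Gamma_j$, and then to one tuple.

\begin{theorem}\label{thm:char}
Let $\mathcal F$ be a class of real closed subfields of $\R$. The following are equivalent.
\begin{enumerate}[(1)]
\item For some specification $P$, the class $\mathcal F$ consists of those $F$ such that $P$ has a non-shrinking \PR{} solution with constants in $F$.
\item For some key list, $\mathcal F$ consists of those $F$ that contain a key.
\end{enumerate}
One can pass effectively from the specification to the key list and back.
\end{theorem}

\begin{proof}
Given $P$, list all clocked machines $o_0,o_1,\dots$ whose constants are all placeholders. Let $\Gamma_j=\{\theta_{o_j,n}\mid n\in\N\}$, using the non-shrinking version of Lemma~\ref{lem:tarski}. The keys are exactly the tuples of constants of non-shrinking \PR{} solutions.

Given a key list, let $\Lambda$ be its lock and let $P=\{(\top,\Lambda)\}$. A real closed subfield $F\subseteq\R$ contains every real number algebraic over $F$. So by Lemma~\ref{lem:use}, $P$ has a non-shrinking \PR{} solution with constants in $F$ iff $F$ contains a key.
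\end{proof}

\begin{corollary}\label{cor:complete}
The set of specifications with a non-shrinking \PR{} solution is $\Sigma^1_1$-complete. Each of them has such a solution with constants computable from Kleene's $\mathcal O$.
\end{corollary}

\begin{proof}
Being a key is an arithmetical property of a real tuple, uniformly in the key list. With the first half of the proof of Theorem~\ref{thm:char}, this gives membership in $\Sigma^1_1$. It also gives the second claim, by Kleene's basis theorem that every nonempty $\Sigma^1_1$ class has a member computable from $\mathcal O$~\cite{Sacks}. By Lemmas~\ref{lem:use} and~\ref{lem:folock}, $\{(\top,\Lambda_T)\}$ has a non-shrinking \PR{} solution iff $T$ has a path. Hardness now follows from~(C).
\end{proof}

For comparison, the existence of a polynomial-time solution with algebraic constants is only a $\Sigma^0_2$ property, as some program in a list must pass all tests.

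\subsection{The Size of Outlines}

In Theorem~\ref{thm:main} the outline was easy to find and only the weights were not. One might therefore ask the learner for the outline alone. But it cannot even bound the number of weights.

\begin{theorem}\label{thm:size}
Let $B$ be a hyperarithmetic function from specifications to $\N$. There is a specification $P$ with a non-shrinking \FOR{} solution such that every non-shrinking program solving $P$ has more than $B(P)$ algebraically independent constants.
\end{theorem}

\begin{proof}
Let $U\subseteq\N^3$ be a universal $\Pi^1_1$ set, so that every $\Pi^1_1$ subset of $\N^2$ has the form $U_e=\{(a,d)\mid(e,a,d)\in U\}$. By~(C), there are uniformly computable trees $T_{e,d}$ such that $T_{e,d}$ has a path iff $(e,d)\notin U_e$.

For each $e$ we define a key list. Its $d$th member has the variables $X_1,\dots,X_{d+1}$. It contains the formula $r(X_1,\dots,X_d)\ne0$ for each nonzero integer polynomial $r$. It also contains the inequalities from~(\ref{eq:keys}) which together say that $X_{d+1}\in\Keys_{T_{e,d}}$. This member is satisfiable iff $T_{e,d}$ has a path, and any tuple satisfying it contains $d$ algebraically independent numbers. Let $\Lambda_e$ be the lock for this list, and let $P_e=\{(\top,\Lambda_e)\}$.

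The map $e\mapsto P_e$ is computable. So $\{(a,d)\mid d\le B(P_a)\}$ is hyperarithmetic, and equals $U_e$ for some $e$. For this $e$, the tree $T_{e,d}$ has a path iff $d>B(P_e)$. Thus keys exist, and each generates a field of transcendence degree greater than $B(P_e)$. Lemma~\ref{lem:use} gives both claims for $P=P_e$.
\end{proof}

\begin{corollary}
For every learner there is a specification with a non-shrinking \FOR{} solution on which the learner does not settle on any outline that can be instantiated to a non-shrinking solution.
\end{corollary}

\begin{proof}
Let $B(P)$ be the number of placeholders in the outline on which the learner settles, or $0$ if it does not settle. This function is arithmetical. Apply Theorem~\ref{thm:size}.
\end{proof}

\subsection{Fewer Constants and More Operations}

The solution in Theorem~\ref{thm:main} has two placeholders. One would not be enough for such an example.

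\begin{proposition}
If $P$ has a non-shrinking \PR{} solution with at most one transcendental constant, then a non-shrinking machine with algebraic constants, possibly a slower one, solves~$P$.
\end{proposition}

\begin{proof}
Suppose that the solution is $o(t)$, where $o$ has one placeholder and $t$ is transcendental. The non-shrinking version of $\theta_{o,n}$ defines a finite union of algebraic points and intervals with algebraic or infinite endpoints. This set contains $t$, so it contains a rational number. On an input of size $n$, search for such a rational $r$ and run $o(r)$.
\end{proof}

A machine that can take fourth roots escapes the lock $\Lambda^*$. However, any fixed allowance of roots can be defeated by changing the curve. For example, the next statement with $D=2^r$ covers machines that take at most $r$ square roots in each run.

\begin{proposition}\label{prop:roots}
For each $D\ge1$ there is a universal first-order specification that satisfies items (1) and (2) of Theorem~\ref{thm:main}, together with the following. Let $f$ be any non-shrinking map that solves it, and let $\bar c$ be a real tuple such that the values of each output of $f$ generate an extension of $\Q(\bar c)$ of degree at most $D$. Then $\bar c$ computes every hyperarithmetic set.
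\end{proposition}

\begin{proof}
In $\Lambda^*$, replace $C$ by $C_D: Y^{2D+2}=X^{2D+2}+1$. Items (1) and (2) follow as before. It suffices to show that $C_D$ has finitely many points of degree at most $D$ over $K=\Q(\bar c)$. The proof of Lemma~\ref{lem:folock} then gives a key that is algebraic over $K$, and so computable from~$\bar c$.

We follow~\cite{Frey} and work with the projective closure of $C_D$. It is a smooth plane curve of degree $2D+2$, so by Max Noether's theorem it has no nonconstant map to $\mathbb P^1$ of degree at most $2D$. Hence distinct effective divisors of degree at most $2D$ are never linearly equivalent. Fix $k\le D$. Using the base point $(0,1)$, the effective divisors of degree $k$ map bijectively onto a closed subvariety $W$ of the Jacobian. Write $E_a$ for the divisor with image $a$.

Suppose that $W$ contains a translate $a+A$ of a nonzero abelian subvariety $A$. For each $b\in A$, the divisor $E_{a+b}+E_{a-b}$ is equivalent to $2E_a$, and so equal to it. This leaves finitely many possibilities for $E_{a+b}$, although $A$ is infinite. So there is no such translate. By Faltings' theorem on subvarieties of abelian varieties~\cite{Faltings94}, a closed subvariety with no such translate has finitely many points over any finitely generated field of characteristic $0$. Thus $W(K)$ is finite. The Galois orbit of a point of degree $k$ over $K$ is a divisor with image in $W(K)$, so there are finitely many such points.
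\end{proof}

\section{Applications}
\label{sec:appl}

So far we have required programs to be non-shrinking. Without this, $\{(\top,\Lambda)\}$ is solved by always printing one fixed model of $\Lambda$. For reductions no such requirement is needed, because a reduction from a hard problem cannot map all positive instances to small structures.

Let $\Phi$ be an \SOR{} sentence with algebraic constants, and let $\Lambda$ be a lock over a disjoint signature. The solutions of
\[ \Red(\Phi,\Lambda):=\{(\Phi,\ \Phi\land\Lambda),\ (\lnot\Phi,\ \lnot(\Phi\land\Lambda))\} \]
are the many-one reductions from $\Phi$ to $\Phi\land\Lambda$. In this section $\mathcal M$ stands for either \FOR{} or \PR{}, in both cases with arbitrary real constants. We call $\Phi$ \emph{rationally hard} for $\mathcal M$ if no sentence or machine in $\mathcal M$ decides $\Phi$ correctly on all structures over $\Q$.

\begin{lemma}\label{lem:red}
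Let $\Lambda$ be a lock for $\Keys$.
\begin{enumerate}[(1)]
\item For each key, the query that copies its input and adds the terms of (L1) solves $\Red(\Phi,\Lambda)$.
\item Suppose that a program in $\mathcal M$ with constants $\bar c$ solves $\Red(\Phi,\Lambda)$, and that $\Q(\bar c)$ contains no key. Then $\Phi$ is decided on all structures over $\Q$ in $\mathcal M$, with no constants other than $\bar c$ and integers.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the output satisfies $\Lambda$, and it satisfies $\Phi$ iff the input does.

For (2), call the program $f$. By (L2), there is an $N$ such that $\Lambda$ has no model over $\Q(\bar c)$ of size greater than $N$. By Lemma~\ref{lem:field}, every $A$ over $\Q$ satisfies
\[ A\models\Phi\quad\iff\quad |f(A)|\le N\ \text{ and }\ f(A)\models\Phi\land\Lambda. \]
By quantifier elimination, the condition on the right is a finite Boolean combination of statements about the size and the relational part of $f(A)$, and of integer polynomial inequalities in its values. A machine can check it in polynomial time given $f(A)$. It is also expressed by an \FOR{} sentence about $f(A)$. If $f$ is an \FOR{} query, we substitute its definitions into this sentence, as in~\cite[Lemma~1]{JK16}.
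\end{proof}

\begin{lemma}\label{lem:transfer}
If $\Phi$ is rationally hard for $\mathcal M$, then the following hold, with no restriction on output size.
\begin{enumerate}[(1)]
\item $\Red(\Phi,\Lambda^*)$ is solved by a quantifier-free query of dimension one with two real constants. The constants of every solution in $\mathcal M$ compute every hyperarithmetic set.
\item The set of specifications with a solution in $\mathcal M$ is $\Sigma^1_1$-complete. It is already $\Sigma^1_1$-hard on specifications of the form $\Red(\Phi,\Lambda_T)$.
\item For every hyperarithmetic $B$, some $P=\Red(\Phi,\Lambda)$ has an \FOR{} solution, while all its solutions in $\mathcal M$ have more than $B(P)$ algebraically independent constants.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:red}, each key gives an \FOR{} solution, and the constants of each solution in $\mathcal M$ generate a field containing a key. These are the two statements of Lemma~\ref{lem:use}. We can therefore repeat the proofs of Theorem~\ref{thm:main}, Corollary~\ref{cor:complete} and Theorem~\ref{thm:size} with $\Red(\Phi,\Lambda)$ in place of $\{(\top,\Lambda)\}$. For membership in $\Sigma^1_1$, list the outlines for $\mathcal M$ and use the first version of Lemma~\ref{lem:tarski}.
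\end{proof}

It remains to find rationally hard sentences.

\subsection{Learning First-Order Reductions}

The logic \FOR{} includes the quantifier-free reductions and the convolutional networks of~\cite{JK16}. Here we need no assumptions.

\paragraph{Problem}
The input has two real values $a,b$, given by function symbols of arity zero. Let $\Phi_{\rm pow}$ say that $a^{2^n}<b$, where $n$ is the size of the universe. This is in \PR{}. It is expressed in existential \SOR{} by guessing a function $F$ with $F(0)=a^2$, $F(u+1)=F(u)^2$ and $F(n-1)<b$.

\paragraph{Outline}
The outline copies the universe and $a,b$, and sets $\sx:=w_1$ and $\sy:=w_2$. For a suitable instantiation, it reduces $\Phi_{\rm pow}$ to $\Phi_{\rm pow}\land\Lambda^*$.

\paragraph{Results}
We first show that first-order terms have too low a degree to decide the problem.

\begin{lemma}\label{lem:degree}
$\Phi_{\rm pow}$ is rationally hard for \FOR{}.
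\end{lemma}

\begin{proof}
Structures of size $n$ are points $(a,b)\in\R^2$. We claim that for each term or formula there is a $k$ with the following property. For every $n\ge2$ and every assignment to the free variables, there is a finite set $H$ of nonzero real polynomials of degree at most $n^k$ such that, on each connected component of the complement of their zeros,
\begin{itemize}
\item the formula has a constant truth value, or
\item the term is a quotient of two polynomials of degree at most $n^k$, with a denominator that does not vanish there.
\end{itemize}
The proof is by induction. At each step we take the union of the sets $H$ for the immediate subexpressions and all relevant assignments. This handles connectives, quantifiers and $\chi$. Addition, subtraction and multiplication at most double the degree bound, and a sum over the universe multiplies it by at most $n$. For a sign, a division or a comparison, consider the argument, the divisor or the difference of the two sides. We add to $H$ its numerators on all components, omitting the zero polynomial. This adds finitely many polynomials, since a semialgebraic set has finitely many components. On each new component the term in question is then identically zero or has a constant nonzero sign, and the claim follows.

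Now take any sentence, and choose $n$ with $2^n>n^k$. For $r\in H$, the polynomial $r(a,a^{2^n})$ is nonzero, because distinct monomials of $r$ give distinct powers of $a$. So some point of the curve $b=a^{2^n}$ is not a zero of any member of $H$. Its component is open and contains rational points on both sides of the curve. The sentence has the same truth value at these points, but $\Phi_{\rm pow}$ does not.
\end{proof}

Lemmas~\ref{lem:transfer} and~\ref{lem:degree} give the following.

\begin{theorem}\label{thm:fo}
There is a quantifier-free reduction from $\Phi_{\rm pow}$ to $\Phi_{\rm pow}\land\Lambda^*$, but the constants of every \FOR{} reduction between them compute every hyperarithmetic set. It is $\Sigma^1_1$-complete to decide whether one existential \SOR{} sentence has an \FOR{} reduction, with real constants, to another.
\end{theorem}

\subsection{Learning Polynomial-Time Reductions}

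\paragraph{Problem}
Let $\Phi_{\rm feas}$ say that a polynomial of degree at most four, given by its coefficients, has a real zero. This is \NPR-complete~\cite{BSS}, and it is expressed in existential \SOR{} with integer constants~\cite{GM}.

\paragraph{Results}
The Boolean languages in \PR{} form the class $\PPos/\mathrm{poly}$, where PosSLP asks whether an arithmetic circuit computes a positive integer. With only algebraic constants, they form $\PPos$~\cite{ABKM,CK}. Problems in NP reduce to instances of $\Phi_{\rm feas}$ with integer coefficients. So $\Phi_{\rm feas}$ is rationally hard for \PR{} unless $\mathrm{NP}\subseteq\PPos/\mathrm{poly}$.

\begin{theorem}
Assume that $\Phi_{\rm feas}$ is rationally hard for \PR{}. Then $\Phi_{\rm feas}\land\Lambda^*$ is \NPR-complete under many-one reductions, but the constants of every polynomial-time reduction to it from $\Phi_{\rm feas}$ compute every hyperarithmetic set. Under the same assumption, the set of existential \SOR{} sentences that define \NPR-complete problems is $\Sigma^1_1$-complete.
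\end{theorem}

\begin{proof}
An existential sentence defines an \NPR-complete problem iff $\Phi_{\rm feas}$ reduces to it in polynomial time. Each $\Phi_{\rm feas}\land\Lambda_T$ is existential. Both claims follow from Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Learning from Relational Inputs}

The experiments reported in~\cite{JK16} on reductions and games have relational inputs. For such inputs, with outputs that may be real, we can say exactly when the guarantee for \PR{} can be restored.

\begin{theorem}\label{thm:rel}
Consider only specifications whose input signature is relational. The following are equivalent.
\begin{enumerate}[(1)]
\item Some learner that prints polynomial-time programs succeeds on every specification with a \PR{} solution.
\item Every specification with a \PR{} solution has one with algebraic constants.
\item Every class of relational structures definable in \SOR{} with algebraic constants is decidable in polynomial time with algebraic constants.
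\end{enumerate}
Moreover, the set of specifications with a \PR{} solution is arithmetical if all the classes in (3) are in \PR{}, and it is $\Sigma^1_1$-complete otherwise.
\end{theorem}

\begin{proof}
Clearly (1) implies (2). For the converse, list all clocked machines with algebraic constants. At stage $n$, print the first among the first $n$ that is correct on inputs of size at most $n$, or an arbitrary one if there is none. Under (2), this eventually prints the first solution in the list at every stage.

Assume (2), and let $\Phi$ define a class as in (3). By Lemma~\ref{lem:red}(1), $\Red(\Phi,\Lambda^*)$ has a \PR{} solution, so it has one with algebraic constants. No key for $\Lambda^*$ is algebraic. Since every relational structure is over $\Q$, Lemma~\ref{lem:red}(2) gives (3).

Now let $P$ consist of the pairs $(\Phi_i,\Psi_i)$. Call a set $I$ of indices \emph{realized} if some input satisfies exactly the $\Phi_i$ with $i\in I$. If $P$ has a solution, then
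\begin{equation}\label{eq:sat}
\textstyle\bigwedge_{i\in I}\Psi_i\ \text{ has a finite model for every realized } I.
\end{equation}
By quantifier elimination, we can choose such a model $A_I$ with algebraic values. A machine that decides each $\Phi_i$ and prints the corresponding $A_I$ solves $P$. This shows that (3) implies~(2).

If all the classes in (3) are in \PR{}, the same machine shows that $P$ has a \PR{} solution iff (\ref{eq:sat}) holds. This is an arithmetical condition. Otherwise some relational $\Phi$ is rationally hard for \PR{}, and Lemma~\ref{lem:transfer}(2) applies.
\end{proof}

In particular, the guarantee for \PR{} with arbitrary real constants, for any learner of polynomial-time programs, would imply $\mathrm{NP}\subseteq\PPos$.

\section{Conclusions and Future Work}

When the models can be listed, a learner can find a solution in the limit whenever one exists. We have shown that with real constants and real outputs this can fail badly. For non-shrinking programs, solvability in polynomial time is $\Sigma^1_1$-complete, and neither the weights nor the outline can be learned in the limit. The same holds for first-order reductions, and for polynomial-time reductions under a hardness assumption. A general guarantee for these programs therefore needs a further hypothesis, such as the existence of a solution with algebraic constants.

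Two questions remain. First, our lower bound for unrestricted \PR{} solutions assumes hardness on rational inputs. We do not know whether $\PR\neq\NPR$ is enough, since an irrational input may itself contain a key. Second, Proposition~\ref{prop:roots} covers only a bounded number of root extractions. We do not know whether there are locks against programs that take arbitrarily many square roots or that use activation functions such as the sigmoid. Our method would need finiteness theorems for points on curves over fields that are not finitely generated.

\end{document}
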